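# Assigning the Poles and the Transition Matrix of Structured Systems by Memoryless Periodic Sampled Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum cost feedback selection chooses the feedback edges of a structured system, but leaves the placement of the poles to dynamic compensators. We determine what the chosen edges can do with no compensator. The plant evolves in continuous time, inputs are held between samples, and each edge multiplies the current sample by a periodically scheduled gain. We allow any real plant with $n$ states and any feedback pattern that acts on every irreducible block of the closed loop. Without this condition no sampled controller can bring all states to zero. For all sampling intervals outside a locally finite set, we prove that the transition matrices attainable over a period of at least $16n^2$ samples form exactly the algebra generated by the closed-loop matrices. A period of $6n$ suffices to give each block an arbitrary real characteristic polynomial. Both orders are optimal in the worst case. For structured systems we give a graph test for the condition, which every pattern without structurally fixed modes passes. For almost every realization, the attainable transition matrices are then all matrices whose nonzero entries follow paths of the closed-loop digraph. When the state bipartite graph has a perfect matching, the cheapest such pattern costs exactly as much as avoiding structurally fixed modes. In general it can be cheaper by an arbitrary factor.

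## I. Introduction

Let $\bar A,\bar B,\bar C$ be the zero patterns of a real system $\dot x=Ax+Bu$, $y=Cx$ with $n$ states, $m$ inputs and $p$ outputs. A feedback pattern $\bar K\in\{0,\star\}^{m\times p}$ contains the *feedback edge* $e=(y_j,u_i)$ when $\bar K_{ij}=\star$. This edge costs $P_{ij}$. We write $b_e$ for column $i$ of $B$, $c_e$ for row $j$ of $C$, and $[K]$ for the real matrices supported on $\bar K$.

Moothedath, Chaporkar and Belur [1] seek the cheapest pattern without structurally fixed modes (SFMs). That criterion is expressed through the matrices $A+BKC$, but the pole placement it guarantees uses dynamic compensators, whose states are not counted in the cost. A constant $K$ is usually inadequate, since an optimal pattern may consist of one edge.

We keep the controller memoryless and let its gains follow a schedule. For a sampling interval $h>0$, put

$$u(s)=K_t\,y(th)\quad\text{for } th\le s<(t+1)h,\qquad K_{t+T}=K_t\in[K].$$

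This law needs only a common clock and a zero-order hold. Each step multiplies the state by

$$M(K)=e^{Ah}+\Gamma BKC,\qquad \Gamma=\int_0^h e^{As}\,ds. \tag{1}$$

The *transition matrices* over one period form the set

$$\mathcal S_T=\{M(K_{T-1})\cdots M(K_0):K_t\in[K]\}.$$

Their eigenvalues are the poles of the periodic closed loop.

**Problem 1.** Given $(A,B,C)$ and $\bar K$, determine $\mathcal S_T$ and the characteristic polynomials of its elements.

Let $\mathfrak A$ be the real algebra generated by $I$, $A$ and the matrices $b_ec_e$. By (1), $\mathcal S_T\subseteq\mathfrak A$.

**Definition 1.** Take a maximal chain $0=V_0\subset V_1\subset\dots\subset V_\ell=\mathbb R^n$ of $\mathfrak A$-invariant subspaces. In an adapted basis, $\mathfrak A$ is block upper triangular, with irreducible diagonal *blocks* of sizes $n_i=\dim V_i/V_{i-1}$. An edge $e$ *acts on* block $i$ if the $i$th diagonal block of $b_ec_e$ is nonzero. A block is *active* if some edge acts on it, and *inert* otherwise.

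By the Jordan–Hölder theorem, the sizes and types of the blocks do not depend on the chain. An inert block obstructs even nonlinear controllers with memory (Proposition 3). Our first main result shows that there is no further obstruction.

**Theorem 1.** *For every real $(A,B,C)$ and every $\bar K$ there is a set $\mathcal E\subset(0,\infty)$, finite in each bounded interval, such that the following hold for $h\notin\mathcal E$.*

*(i) Suppose $T\ge6n_i$ for every active block $i$. The characteristic polynomials attained in $\mathcal S_T$ are exactly the products $q\prod_{i\text{ active}}p_i$. Here $p_i$ is any real monic polynomial of degree $n_i$, and $q$ is the characteristic polynomial of $e^{AhT}$ on the inert blocks.*

*(ii) If no block is inert and $T\ge16n^2$, then $\mathcal S_T=\mathfrak A$.*

Thus, in the absence of inert blocks, any $n$ real poles can be assigned with period $6n$. Complex poles are restricted only in that each conjugate pair must stay within a block.

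Our second main result reads the answer off the closed-loop digraph, defined in Section II. Let $\mathfrak P$ be the set of real matrices $X$ such that $X_{ab}=0$ whenever $a\ne b$ and this digraph has no path from $x_b$ to $x_a$. For a strongly connected component (SCC) $\mathcal C$ with $n_{\mathcal C}\ge1$ states, let $\bar A_{\mathcal C},\bar B_{\mathcal C},\bar C_{\mathcal C}$ be the submatrices on its states, inputs and outputs. Consider these conditions on every such $\mathcal C$:

- **a)** $\mathcal C$ contains a feedback edge.
- **b′)** $[\bar A_{\mathcal C}\ \ \bar B_{\mathcal C}]$ and $[\bar A_{\mathcal C}^\top\ \ \bar C_{\mathcal C}^\top]$ have generic rank $n_{\mathcal C}$.

**Theorem 2.** *Consider a structured system $(\bar A,\bar B,\bar C)$ and a pattern $\bar K$.*

*(i) If a) and b′) hold, then for almost every realization the blocks are the closed-loop SCCs that contain states, and all are active. Moreover, $\mathcal S_T=\mathfrak P$ for $h\notin\mathcal E$ and $T\ge16n^2$.*

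*(ii) If a) or b′) fails, then every realization has an inert block.*

Section II gives preliminaries and related work. Section III shows how one feedback edge can imitate output injection. Sections IV and V prove Theorems 1 and 2, and Section V also gives the consequences for cost. Section VI contains an example and Section VII concludes.

## II. Preliminaries, Existing Results and Related Work

### A. Preliminaries and Existing Results

The closed-loop digraph has the states, inputs and outputs as vertices. Its edges are $(x_j,x_i)$, $(u_j,x_i)$, $(x_j,y_i)$ and $(y_j,u_i)$ for the nonzero $(i,j)$ entries of $\bar A$, $\bar B$, $\bar C$ and $\bar K$, respectively. The state bipartite graph joins row $i$ to column $j$ when $\bar A_{ij}=\star$. It has a perfect matching exactly when disjoint cycles consisting of states cover all states.

"Almost every" means outside the zero set of a nonzero polynomial. A *unit* is an invertible element of $\mathfrak A$. Its inverse lies in $\mathfrak A$ by the Cayley–Hamilton theorem.

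**Proposition 1** ([2]). *A pattern has no SFMs if and only if it satisfies a) and the following condition b): vertex-disjoint cycles of the closed-loop digraph cover all states.*

**Proposition 2** ([3], [4]). *Almost every realization of $(\bar A,\bar B)$ is controllable if every state is reachable from an input and $[\bar A\ \ \bar B]$ has generic rank $n$. The dual statement holds for observability.*

The next statement is a form of the known obstruction by quotient fixed modes [5]. We include its short proof.

**Proposition 3.** *Let block $i$ be inert. Let each held input be an arbitrary function of time and of the present and past samples of the outputs joined to it. If two initial states differ by $\xi\in V_i$, then the states at time $th$ differ by $e^{Ath}\xi$ modulo $V_{i-1}$. In particular, the controller cannot bring every state to zero in finite time.*

*Proof.* Since $b_ec_eV_i\subseteq V_{i-1}$, every edge has $b_e\in V_{i-1}$ or $c_eV_i=0$. Suppose the two trajectories have so far differed by vectors of $V_i$. An input whose column is outside $V_{i-1}$ has received identical samples, so it takes the same value in both. The other inputs have no effect modulo $V_{i-1}$. The claim follows by induction. ∎

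We also use a consequence of Brouwer's fixed point theorem.

**Proposition 4.** *Let $f$ be a continuous map from a closed ball with center $p_0$ and radius $\eta$ in $\mathbb R^d$ to $\mathbb R^d$. If $\|f(p)-p\|\le\eta$ throughout the ball, then $f$ takes the value $p_0$.*

*Proof.* The map $p\mapsto p_0+p-f(p)$ sends the ball to itself, so it has a fixed point. ∎

### B. Related Work

Wang and Davison [6] introduced fixed modes. Corfmat and Morse [7] reduced decentralized pole placement to a single dynamic channel. Reference [1] proves that minimum cost selection is hard to approximate. It solves the problem in $O(n^3)$ time when the SCCs of the state digraph form a line and the state bipartite graph has a perfect matching. Further classes are treated in [8]. Time-varying controllers can remove some fixed modes [5], [9], but those constructions use controller states.

Stabilization by memoryless time-varying gains was posed by Brockett [10]. A discrete-time version is studied in [11], and [12] gives sufficient conditions in the decentralized case. The two results closest to ours concern unconstrained feedback. Aeyels and Willems [13] assign the poles of a discrete-time plant with period $n+1$, under technical conditions. Their period is shorter than ours where their result applies. Artstein and Weiss [14] bring all states of a controllable and observable single-input single-output plant to zero, for almost any sampling interval. Theorem 1 permits arbitrary patterns, including some with fixed modes, and reaches every matrix in $\mathfrak A$. We know of no earlier description of the whole set $\mathcal S_T$.

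Several ingredients have precedents. Treating the product of a gain and an output as a free input is standard for bilinear systems [15]. Perturbing a degenerate controller underlies Wang's static pole placement theorem [16], [17]. Generalized holds [18] produce output injection by storing a sample for a whole period, whereas our Lemma 5 stores nothing beyond one step. Lemma 2 is in the spirit of universal nonsingular controls [19].

Our contributions, for sampling intervals outside $\mathcal E$, are as follows.

- We determine all attainable characteristic polynomials for periods at least $6n$.
- When no block is inert, we determine all attainable transition matrices for periods at least $16n^2$.
- We give the corresponding graph test for generic structured systems and compare its cost with that of avoiding SFMs.

## III. Output Injection through One Feedback Edge

Write $\kappa=(\kappa_e)$ for the gains, $A(\kappa)=A+\sum_e\kappa_eb_ec_e$, and $M(\kappa)$ for (1). For an edge $e$, define the column space $U_e=\mathfrak Ab_e$ and the row space $R_e=c_e\mathfrak A$. Since $b_ec_e\in\mathfrak A$,

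$$xz\in\mathfrak A\qquad\text{for all }x\in U_e,\ z\in R_e. \tag{2}$$

Call $e$ a *key edge* if

$$\partial\det M/\partial\kappa_e=c_e\operatorname{adj}(M(\kappa))\,\Gamma b_e$$

is not identically zero in $(\kappa,h)$.

**Lemma 1.** *(i) An edge acts on at most one block. If $e$ acts on block $i$, then $U_e\subseteq V_i$ and $R_eV_{i-1}=0$. The $i$th components of $U_e$ and of $R_e$ give all columns and all rows of length $n_i$, respectively.*

*(ii) Some key edge acts on each active block.*

*Proof.* (i) Block $(j,l)$ of $b_ec_e$ is $b_e^{(j)}c_e^{(l)}$, and it vanishes for $j>l$. If $b_e^{(i)}$ and $c_e^{(i)}$ are nonzero, this forces $b_e^{(j)}=0$ for $j>i$ and $c_e^{(l)}=0$ for $l<i$. The first two assertions follow. The $i$th components of $U_e$ and $R_e$ form nonzero invariant subspaces of an irreducible block, which gives the third.

(ii) The determinant of $M$ is the product of its block determinants. These involve disjoint sets of gains and are nonzero at $\kappa=0$. We may therefore assume that there is one block, and discard edges with $b_ec_e=0$. Put

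$$Q_{ef}(h)=\int_0^hc_ee^{-As}b_f\,ds.$$

Then $\det M=\det(e^{Ah})\det(I+\operatorname{diag}(\kappa)Q)$.

Draw an arc $f\to e$ when $Q_{ef}\not\equiv0$. Every $f$ has an outgoing arc. Otherwise all $c_e$ would annihilate the span of $b_f,Ab_f,\dots$, making it a nonzero proper invariant subspace.

A shortest directed cycle has no additional arcs among its vertices. Its principal minor in $Q$ is thus, up to sign, a product of nonzero entire functions. This minor is the coefficient in $\det(I+\operatorname{diag}(\kappa)Q)$ of the product of the gains on the cycle. Hence every feedback edge on the cycle is a key edge. ∎

**Lemma 2.** *Let $A(\kappa)$ be a real $d\times d$ matrix, affine in $\kappa$. Suppose a row $c$ lies in no proper subspace invariant under right multiplication by every $A(\kappa)$. Then there are polynomial functions $\kappa_e(s)$ for which the rows $\rho_0,\dots,\rho_{d-1}$ defined by*

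$$\rho_0=c,\qquad\rho_{j+1}=\rho_j'+\rho_jA(\kappa(s)) \tag{3}$$

*are independent at $s=0$.*

*Proof.* Regard the derivatives $\kappa_e^{(j)}$, $j\ge0$, as indeterminates, and work over their field of real rational functions. Let $r\ge1$ be least such that $\rho_r$ depends on the preceding rows. Suppose $r<d$.

The span of $\rho_0,\dots,\rho_{r-1}$ is stable under $\rho\mapsto\rho'+\rho A(\kappa)$. After permuting coordinates, it has a basis given by the rows of a matrix $[I\ \ Z]$. Partitioning $A(\kappa)$ accordingly, stability gives

$$Z'=(A_{11}+ZA_{21})Z-A_{12}-ZA_{22}. \tag{4}$$

If $Z$ is not constant, take the largest $j$ such that $\partial Z/\partial\kappa_e^{(j)}\ne0$ for some $e$. The left side of (4) then depends on $\kappa_e^{(j+1)}$, and the right side does not. So $Z$ is constant. By (4), the real row space of $[I\ \ Z]$ is invariant under every $A(\kappa)$. It contains $c$, a contradiction.

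Thus $\det(\rho_0;\dots;\rho_{d-1})$ is a nonzero polynomial in the indeterminates. Choose real values where it is nonzero, and polynomials having these derivatives at $0$. ∎

For the rest of this section, fix a key edge and denote its data by $b,c,U,R$.

**Lemma 3.** *For $h$ outside the zero set of a nonzero entire function, there are invertible $M_0,\dots,M_{4n-2}\in\mathcal S_1$ with the following properties. Put*

$$\Phi_0=I,\qquad\Phi_{t+1}=M_t\Phi_t,\qquad g_t=\Phi_{t+1}^{-1}\Gamma b,\qquad r_t=c\Phi_t.$$

*Then any $n$ of the $g_t$ span $U$, any $n$ of the $r_t$ span $R$, and $r_tg_t\ne0$ for every $t$.*

*Proof.* We have $g_t\in U$ and $r_t\in R$. It suffices to make the following quantities nonzero:

- every $\det M_t$;
- every $r_tg_t=cM_t^{-1}\Gamma b$;
- every determinant of $\dim R$ of the rows $r_t$, in a basis of $R$;
- every determinant of $\dim U$ of the columns $g_t$, in a basis of $U$.

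After clearing denominators, these are finitely many polynomials in the gains, with coefficients entire in $h$. If none is identically zero, their product has a nonzero coefficient. Suitable real gains then exist whenever $h$ is not a zero of that coefficient.

Quantities of the first kind are nonzero at zero gains. Those of the second kind are not identically zero because the edge is a key edge.

For the third kind, restrict all matrices to their right action on $R$, and let $d=\dim R$. Lemma 2 applies. Use its gains $\kappa(th)$ at step $t$. Then $M_t=I+hS(th,h)$, where $S$ is analytic and $S(s,0)=A(\kappa(s))$. Starting from $\rho_0(s,h)=c$, define

$$\rho_{j+1}(s,h)=\frac{\rho_j(s+h,h)(I+hS(s,h))-\rho_j(s,h)}{h}.$$

These functions are analytic near $(0,0)$ and satisfy (3) at $h=0$. The $j$th forward difference of $r_t$ is $h^j\rho_j(th,h)\Phi_t$. Newton's formula gives

$$r_t=\sum_{j=0}^t\binom tj h^j\rho_j(0,h).$$

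For distinct $t_1,\dots,t_d$, the Cauchy–Binet formula shows that $\det(r_{t_1};\dots;r_{t_d})$ equals

$$h^{d(d-1)/2}\left(\det\left[\binom{t_i}{j}\right]_{1\le i\le d,\ 0\le j<d}\det\big(\rho_0(0,0);\dots;\rho_{d-1}(0,0)\big)+O(h)\right).$$

The first determinant is a nonzero multiple of a Vandermonde determinant. The second is nonzero by Lemma 2.

For the fourth kind, restrict to $U$ and write

$$g_t^\top/h=(M_t^{-1}\Gamma b/h)^\top M_{t-1}^{-\top}\cdots M_0^{-\top}.$$

The first factor is analytic in $(s,h)=(th,h)$ near $(0,0)$ and equals $b^\top$ at $h=0$. Also $M_t^{-\top}=I+h\tilde S(th,h)$, with $\tilde S(s,0)=-A(\kappa(s))^\top$. The same calculation applies, using Lemma 2 for $b^\top$ and $-A(\kappa)^\top$. ∎

Fix such an $h$ and such matrices. Adding $k_t$ to the gain of the key edge replaces $M_t$ by $\Phi_{t+1}(I+k_tg_tr_t)\Phi_t^{-1}$. Hence, for $T\le4n-1$,

$$\Phi_T\Pi_T(k)\in\mathcal S_T,\qquad \Pi_T(k)=(I+k_{T-1}g_{T-1}r_{T-1})\cdots(I+k_0g_0r_0). \tag{5}$$

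**Lemma 4.** *Let $x\in U$ satisfy $Rx\ne0$. On a neighborhood of $0$ in $U$ there is a continuous map $w\mapsto N(w)\in\mathcal S_{4n-1}$ such that $N(w)x=w$. Moreover, $N(0)=Y(I-xz)$ for a unit $Y$ and a row $z\in R$ with $zx=1$.*

*Proof.* Let $l=4n-2$. We first steer $x$ to $g_l$. Each of these two vectors is annihilated by at most $n-1$ of the $r_t$. Choose $n$-element sets

$$J\subseteq\{0,\dots,2n-2\},\qquad J'\subseteq\{2n-1,\dots,l-1\}$$

with $r_tx\ne0$ on $J$ and $r_tg_l\ne0$ on $J'$.

Consider the affine space of real sequences $(v_t)$ supported on $J\cup J'$ with $\sum_tv_tg_t=g_l-x$. Put $\xi_t=x+\sum_{s<t}v_sg_s$.

This space contains a sequence supported on $J'$, for which $\xi_t=\xi_{t+1}=x$ whenever $t\in J$. It also contains a sequence supported on $J$, for which $\xi_t=\xi_{t+1}=g_l$ whenever $t\in J'$. Therefore none of the affine functions $r_t\xi_t$ and $r_t\xi_{t+1}$, for $t\in J\cup J'$, vanishes identically. Choose $(v_t)$ so that all are nonzero.

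Set $k_t=v_t/(r_t\xi_t)$ on $J\cup J'$, and $k_t=0$ for the other $t<l$. Then $(I+k_tg_tr_t)\xi_t=\xi_{t+1}$. For $t\in J\cup J'$, the determinant of this factor is $r_t\xi_{t+1}/(r_t\xi_t)\ne0$.

For small $w\in U$, put $\tilde w=\Phi_{l+1}^{-1}w$. Adjust the $v_t$ on $J$, linearly in $w$, so that the endpoint becomes $g_l+\tilde w$. The same formulas give a continuous matrix $\Psi(w)=\Pi_l(k)$ with $\Psi(w)x=g_l+\tilde w$ and $\Psi(0)$ invertible. Define

$$N(w)=\Phi_{l+1}\left(I-\frac{g_lr_l}{r_l(g_l+\tilde w)}\right)\Psi(w).$$

This belongs to $\mathcal S_{4n-1}$ by (5), and it sends $x$ to $w$. For the last assertion, take $Y=\Phi_{l+1}\Psi(0)$ and $z=r_l\Psi(0)/(r_lg_l)$. ∎

The next lemma is the main step. One large gain records the measurement in the plant's own state. The following steps shrink this record and turn it in any prescribed direction of $U$.

**Lemma 5.** *There is a unit $G$ with the following property. On every compact subset of $U$, the map $w\mapsto G+wc$ is a uniform limit of continuous maps into $\mathcal S_{4n}$.*

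*Proof.* Take $x=\Gamma b$. Since $cM_0^{-1}x=r_0g_0\ne0$, Lemma 4 applies. For $v$ in a compact subset of $U$ and small $\varepsilon>0$,

$$N(\varepsilon v)\,(M_0+\varepsilon^{-1}xc)=N(\varepsilon v)M_0+vc\ \in\ \mathcal S_{4n}.$$

As $\varepsilon\to0$, this converges uniformly to $N(0)M_0+vc$. Put $v=Yx+w$ and

$$G=Y\big((I-xz)M_0+xc\big).$$

It remains to check that $G$ is invertible. If $G\xi=0$, multiplication by $zY^{-1}$ gives $c\xi=0$. Then $M_0\xi$ is a multiple of $x$. Since $cM_0^{-1}x\ne0$, this forces $\xi=0$. ∎

## IV. Pole and Transition Matrix Assignment

Choose a key edge for each active block. Apply Lemma 3 to it both in the whole system and in the system formed by that diagonal block. Let $\mathcal E$ be the union of the resulting exceptional sets, and let $h\notin\mathcal E$.

*Proof of Theorem 1 (i).* Block triangularity shows that every attained polynomial has the stated form. By Lemma 1, different diagonal blocks depend on disjoint sets of gains. It therefore suffices to treat one active block, whose size we call $n$. Now $U$ and $R$ are the full column and row spaces.

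By (5) and padding with zero gains,

$$W(k)=e^{Ah(T-6n+1)}\Phi_{2n-1}\Pi_{2n-1}(k)\in\mathcal S_{T-4n}.$$

We claim that for some real $k$, the matrix $W(k)$ is invertible and the pair $(W(k)G,c)$ is observable.

Allow complex $k$ temporarily. For nonzero $\xi\in\mathbb C^n$, the partial derivatives of $\Pi_{2n-1}(k)\xi$ at $k=0$ are $g_t(r_t\xi)$. At least $n$ of the numbers $r_t\xi$ are nonzero, so these derivatives span $\mathbb C^n$. By compactness of the unit sphere, they span for all $\xi\ne0$ and all $k$ in some neighborhood $\Omega$ of $0$.

Consider

$$\mathcal Z=\{(k,\xi,\mu)\in\Omega\times(\ker_{\mathbb C}c\setminus\{0\})\times\mathbb C:\ W(k)G\xi=\mu\xi\}.$$

The defining equations have surjective derivative in $k$. Thus $\mathcal Z$ is empty or is a complex manifold of dimension

$$(2n-1)+(n-1)+1-n=2n-1.$$

Its projection to $\Omega$ is unchanged by scaling $\xi$, so it has rank below $2n-1$ everywhere. By Sard's theorem, its image has measure zero. By the Hautus test, this image consists of the $k\in\Omega$ at which observability fails. The observability determinant is therefore a nonzero polynomial in $k$. A small real $k$ outside its zero set proves the claim.

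Fix this $W=W(k)$. Single-output observer pole placement gives an affine map $p\mapsto w(p)$ such that $W(G+w(p)c)$ has characteristic polynomial $p$.

Let $p_0$ be the target, and take a closed ball around it in coefficient space. On this ball, Lemma 5 approximates $p\mapsto W(G+w(p)c)$ uniformly by continuous maps into $\mathcal S_T$. Their characteristic polynomials approximate $p$ uniformly. By Proposition 4, the target $p_0$ is attained exactly. ∎

*Proof of Theorem 1 (ii).* List the chosen key edges in block order, repeating the edge of block $i$ exactly $n_i$ times. For entry $j$ of this list, write $i(j)$ for its block and $c_j,U_j,R_j,G_j$ for its data from Section III.

**Step 1: coordinates on $\mathfrak A$.** We choose units $W_1,\dots,W_n\in\mathcal S_{2n-1}$ successively, and put

$$F_j=G_jW_j,\qquad a_j=c_jW_j,\qquad o_j=a_jF_{j-1}\cdots F_1\in R_j.$$

We require that, for each $i$, the $i$th components of the rows $o_j$ with $i(j)=i$ be independent.

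At stage $j$, Lemma 1 shows that this requirement excludes only a proper subspace $S\subset R_j$ of values of $a_j$. Use the data of Lemma 3 for the current edge, and put $a=c_j\Phi_{2n-1}$. If $a\notin S$, take $W_j=\Phi_{2n-1}$.

Suppose $a\in S$. Since $aU_j=c_jU_j\ne0$, at least $n$ indices $t<2n-1$ have $ag_t\ne0$. Their rows $r_t$ span $R_j$, so one of them lies outside $S$. For this $t$ and small $k\ne0$, take $W_j=\Phi_{2n-1}(I+kg_tr_t)$. Then $a_j=a+k(ag_t)r_t\notin S$.

The rows $o_1,\dots,o_n$ form a basis, by block triangularity. By (2), the space $\bigoplus_jU_jo_j$ is a left ideal of $\mathfrak A$. By Lemma 1 and the choice of the $o_j$, it contains a matrix whose diagonal blocks are all identities. That matrix is a unit, so

$$\mathfrak A=\bigoplus_{j=1}^nU_jo_j. \tag{6}$$

**Step 2: an open dense set of targets.** For $w_j\in U_j$, let

$$L_j=(F_n+w_na_n)\cdots(F_{j+1}+w_{j+1}a_{j+1}),\qquad L_n=I.$$

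Telescoping gives

$$L_0=F_n\cdots F_1+\sum_{j=1}^nL_jw_jo_j. \tag{7}$$

Given $X\in\mathfrak A$, use (6) to write $X-F_n\cdots F_1=\sum_j\zeta_jo_j$ with $\zeta_j\in U_j$. Define $w_j=L_j^{-1}\zeta_j\in U_j$ in the order $j=n,\dots,1$.

These are rational functions of $X$. They are defined at $X=F_n\cdots F_1$, where all $w_j$ vanish. Hence they are defined and continuous on an open dense set $\mathcal O\subseteq\mathfrak A$. On this set, (7) gives $L_0=X$.

By Lemma 5, each factor $F_j+w_ja_j=(G_j+w_jc_j)W_j$ can be approximated, uniformly on compact sets, by continuous maps into $\mathcal S_{6n-1}$. So on each closed ball in $\mathcal O$, the identity map is a uniform limit of continuous maps into $\mathcal S_{n(6n-1)}\subseteq\mathfrak A$. Proposition 4 yields $\mathcal O\subseteq\mathcal S_{n(6n-1)}$.

**Step 3: all units.** For a unit $X$, the map $Y\mapsto XY^{-1}$ is a homeomorphism of the group of units. Some unit $Y$ therefore has both $Y\in\mathcal O$ and $XY^{-1}\in\mathcal O$. Thus every unit lies in $\mathcal S_{2n(6n-1)}$. Since $e^{Ah}\in\mathcal S_1$ is a unit, the same holds for every longer period.

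**Step 4: singular targets.** Call $I-xz$ an *elementary projection* if $x\in U_j$ and $z\in R_j$ for some $j$, and $zx=1$. We first show that every $X\in\mathfrak A$ is a product of units and at most $n$ elementary projections.

By (6), $I=\sum_jf_jo_j$ with $f_j\in U_j$. The $f_j$ form the basis dual to the $o_j$, and this basis is adapted to the chain $(V_i)$. By (2), $\mathfrak A$ contains all matrices that are block diagonal in this basis.

Multiplying $X$ on both sides by block diagonal units gives an upper triangular matrix $X'$. Put $Y_j=(X'-I)f_jo_j$. Then $Y_jY_l=0$ for $j>l$, so

$$X'=(I+Y_n)\cdots(I+Y_1).$$

Each factor is a unit or an elementary projection, as required.

Next we show by induction that a product of units and $d$ elementary projections can be written as $YD$, with $Y$ a unit and $D\in\mathcal S_{d(4n-1)}$. Here $\mathcal S_0=\{I\}$. Left multiplication by a unit preserves this form. For a projection, write

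$$(I-xz)Y=Y(I-x'z'),\qquad x'=Y^{-1}x,\quad z'=zY.$$

Since $z'x'=1$, Lemma 4 applies to $x'$. It gives $Y'(I-x'z'')\in\mathcal S_{4n-1}$, with $Y'$ a unit and $z''x'=1$. Now

$$I-x'z'=\big(I-x'(z'-z'')\big)(I-x'z''),$$

and the first factor on the right is a unit of determinant one. This completes the induction.

Together with Step 3, we obtain $X\in\mathcal S_T$ whenever

$$T\ge n(4n-1)+2n(6n-1)=16n^2-3n.\qquad ∎$$

## V. Structured Systems and Minimum Cost Selection

*Proof of Theorem 2.* Order the closed-loop SCCs with sinks first. This makes $\mathfrak A$ block upper triangular in the state coordinates. The diagonal block on $\mathcal C$ involves $A_{\mathcal C}$ and only the feedback edges inside $\mathcal C$. Each input and output of $\mathcal C$ is incident with such an edge.

(i) By a), every state of $\mathcal C$ is reachable from an input of $\mathcal C$, and reaches an output of $\mathcal C$, along paths inside $\mathcal C$ without feedback edges. By b′) and Proposition 2, almost every $(A_{\mathcal C},B_{\mathcal C},C_{\mathcal C})$ is controllable and observable.

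Restrict $b_e$ and $c_e$ to the states of $\mathcal C$. For almost every realization they are nonzero for all feedback edges in $\mathcal C$. If a path through states of $\mathcal C$ joins the input of $e$ to the output of $f$, then some $c_fA_{\mathcal C}^jb_e$ is a nonzero polynomial in the parameters. We exclude the zeros of these polynomials as well.

Let $V$ be an invariant subspace of this diagonal block. Let $\Lambda$ be the set of its feedback edges with $b_e\in V$. Every feedback edge $f\notin\Lambda$ in $\mathcal C$ satisfies $c_fV=0$. There are three cases.

- If $\Lambda$ is empty, observability gives $V=0$.
- If $\Lambda$ contains all these edges, controllability gives $V=\mathbb R^{n_{\mathcal C}}$.
- Otherwise some walk in $\mathcal C$ has consecutive feedback edges $e\in\Lambda$ and $f\notin\Lambda$. Then $c_fA_{\mathcal C}^jb_e\ne0$ for some $j$, contradicting $c_fV=0$.

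Thus the SCCs give irreducible active blocks.

It remains to prove $\mathfrak A=\mathfrak P$, after which Theorem 1 applies. The set $\mathfrak P$ is an algebra containing the generators of $\mathfrak A$, so $\mathfrak A\subseteq\mathfrak P$.

Return to the full vectors $b_e,c_e$. Let $e,f$ be the chosen key edges of $\mathcal C,\mathcal C'$, with $\mathcal C'$ reachable from $\mathcal C$. With all gains equal to one, some $c_fA(\kappa)^jb_e$ is a nonzero polynomial in the plant parameters. So $c_fU_e\ne0$ for almost every realization. Applying $b_fc_f$ gives $b_f\in U_e$, and hence $U_f\subseteq U_e$.

By Lemma 1, $\dim U_e$ is therefore at least the number $N_{\mathcal C}$ of states reachable from $\mathcal C$, including its own. Equation (6) gives

$$\dim\mathfrak A\ge\sum_{\mathcal C}n_{\mathcal C}N_{\mathcal C}=\dim\mathfrak P.$$

(ii) If a) fails on $\mathcal C$, its diagonal block refines into inert blocks. If $[A_{\mathcal C}\ \ B_{\mathcal C}]$ has a nonzero left null vector $z$, then $\ker z$ is invariant in this block and the quotient is inert. If $A_{\mathcal C}$ and $C_{\mathcal C}$ have a common nonzero null vector, it spans an inert invariant line in this block. ∎

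Call a pattern *assignable* if, for almost every realization, $\mathcal S_T=\mathfrak P$ for some $h$ and $T$.

**Corollary 1.** *Every pattern without SFMs is assignable. If the state bipartite graph has a perfect matching, the converse also holds, so the two minimum costs coincide. If in addition the SCCs of the state digraph form a line, the dynamic program of [1] finds a cheapest assignable pattern.*

*Proof.* Each cycle in condition b) lies within an SCC. Matching each state to its predecessor on its cycle, and separately to its successor, proves b′). Proposition 1 and Theorem 2 give the first assertion.

Conversely, if a) fails, an inert block excludes $0$ from $\mathcal S_T$. So assignability implies a). A perfect matching makes b) automatic, and the two classes of patterns coincide. ∎

**Remark 1.** The orders $n$ and $n^2$ in Theorem 1 cannot be improved. Take a cascade $x_1\to\dots\to x_n$ with self-loops, one input at $x_1$, one output at $x_n$, and the single feedback edge. By Theorem 2, almost every realization has one active block and $\mathfrak A=\mathbb R^{n\times n}$. A period contains $T$ gains, and the transition matrix is polynomial in them. Attaining all characteristic polynomials thus requires $T\ge n$, and attaining all matrices requires $T\ge n^2$.

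## VI. Illustrative Example

For $\omega>2$, consider

$$\bar A=\begin{bmatrix}0&\star&0\\ \star&0&\star\\0&\star&0\end{bmatrix},\qquad \bar B=\bar C^\top=\begin{bmatrix}\star&0\\0&\star\\0&0\end{bmatrix},\qquad P=\begin{bmatrix}\omega&1\\1&\omega\end{bmatrix}.$$

Without the edge $(y_1,u_1)$, rows 1 and 3 of $A+BKC$ are both multiples of $(0,1,0)$, so zero is a fixed mode. Every pattern without SFMs therefore costs at least $\omega$.

Now select only $(y_2,u_1)$ and $(y_1,u_2)$, at cost 2. The closed-loop digraph is strongly connected and b′) holds. For almost every realization and $h\notin\mathcal E$, period 18 gives every real monic cubic, and period 144 gives every real $3\times3$ matrix. Thus the saving over avoiding SFMs can be arbitrarily large.

Lemma 2 shows where time variation enters. Scale the nonzero entries of $B$ and $C$ to one, and put $\alpha=A_{12}+K_{12}$ and $\beta=A_{21}+K_{21}$. For $c=(0,1,0)$, equation (3) gives

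$$\rho_1=(\beta,\ 0,\ A_{23}),\qquad \rho_2=(\beta',\ \alpha\beta+A_{23}A_{32},\ 0).$$

Hence $\det(\rho_0;\rho_1;\rho_2)=A_{23}\beta'$. The output $y_2$ observes the whole state only when the gain on the other edge varies.

## VII. Conclusion and Future Work

For sampling intervals outside a locally finite set, a pattern without inert blocks can realize every matrix in the closed-loop algebra by memoryless periodic gains. Blockwise pole placement needs only a period linear in $n$. For almost every realization, these conclusions apply to every pattern produced by minimum cost selection under the SFM criterion.

The gains depend on the numerical plant and may be large. We have not bounded them, or the excursion of the state within a period. Such bounds, the best constants in Theorem 1, and the extent to which buying more edges shortens the period are left open.
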